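# An Exact Uniqueness Criterion for Potential Global Games with Gaussian Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global game, private noise about a fundamental $\theta$ can single out one equilibrium. When agents pass their observations to one another, some signals become common to several agents, and uniqueness may or may not survive. We determine exactly when it survives. We consider finitely many agents, binary actions, a uniform prior, and arbitrary finite-dimensional linear Gaussian observations. Payoffs have a potential and bounded complementarities, and they decrease in $\theta$ at a rate bounded above and away from zero. The threshold equilibria are the person-by-person optima of a strongly convex team problem. We prove that the equilibrium is unique if and only if adding private noise of amplitude $\kappa$ changes the value of this problem by $o(\kappa)$. For linear payoffs and noiseless sharing of i.i.d. signals between neighbors in a graph, the criterion becomes combinatorial. If the population or the signal noise is large relative to the maximum degree, the equilibrium is unique if and only if no closed neighborhood is contained in another.

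## I. Introduction

Global games model coordination problems, such as bank runs and uprisings, in which each agent chooses between a risky and a safe action after a noisy observation of a fundamental. Their appeal is that they often have one equilibrium where the complete-information game has several [1]–[3]. The classical results give each agent one private signal, and possibly one public signal.

Agents who communicate have more complicated information. Dahleh, Tahbaz-Salehi, Tsitsiklis and Zoumpoulis [4] showed that the equilibrium set is very sensitive to which signals are shared exactly. In particular, there are multiple equilibria if some group has nested information sets and shares no signal with the other agents. Mahdavifar, Beirami, Touri and Shamma [5] let signals travel over noisy links. They showed that thresholds on the posterior mean are then not an equilibrium, and for large noise they constructed a nonlinear threshold equilibrium from a functional equation. These works lead to two questions. Which statistic should replace the posterior mean? And which patterns of sharing preserve uniqueness?

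We answer both questions for binary-action potential games with a uniform prior and linear Gaussian observations (Assumptions 1 and 2 below). Our contributions are as follows.

- We show that threshold equilibria are the person-by-person optima of a strongly convex team problem. For the payoffs of [5], the agents estimate the fundamental under squared loss with an absolute-value penalty on disagreement.
- We prove that the equilibrium is unique if and only if the value of this problem has no kink when private noise is added. The criterion holds at every noise level and for every mixture of noisy and noiseless links.
- For linear payoffs and noiseless sharing of i.i.d. signals on a graph, we show that nested neighborhoods are the only cause of multiplicity, and that one nested pair suffices. This holds when the population or the noise is large relative to the maximum degree. The pair need not be isolated, as it is in the condition of [4].

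The usual uniqueness proof translates one equilibrium until it touches another [2], [3]. With vector observations the point of contact can escape to infinity, and with shared signals the expected payoffs can be discontinuous. One must then exclude equilibria supported by chains of ever rarer types, as in the electronic mail game [6] and the contagion arguments studied in [7]. Our main tool, Lemma 3, excludes such chains in every Gaussian information structure.

Morris, Shin and Yildiz [8] characterize rationalizable actions on general type spaces through infinite hierarchies of beliefs, and derive uniqueness from uniform rank beliefs. Veiel [9] studies uniqueness in the limit of vanishing multidimensional payoff noise. Rospuskova, Tamuz and Zhang [10] study local coordination when signals spread to a given distance in a network. Our criterion concerns a fixed information structure and is stated through the value of a convex program.

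The link between potentials and teams is known [11], [12], and a potential for scalar thresholds appears in [13]. Our loss function is a variant of the Lovász extension [14]. Its use parallels the level-set correspondence between minimum cuts and total variation denoising [15]. Radner's theorem [11] that person-by-person optima are team optimal needs differentiability, which shared signals can destroy.

Section II gives the model, Section III the results, and Section IV the proofs. Section V contains examples and Section VI concludes.

## II. Problem Setup

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$. The safe action pays zero. The risky action pays agent $i$ the amount $\pi_i(S,\theta)$, where $S$ is the set of other agents who take it.

**Assumption 1.** There is a constant $w\ge 1$ such that:

(a) $0\le \pi_i(S\cup\{j\},\theta)-\pi_i(S,\theta)\le w$;

(b) $\theta'-\theta\le\pi_i(S,\theta)-\pi_i(S,\theta')\le w(\theta'-\theta)$ for $\theta<\theta'$;

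(c) there is a potential $\Pi$ with $\Pi(\emptyset,\theta)=0$ and $\Pi(S\cup\{i\},\theta)-\Pi(S,\theta)=\pi_i(S,\theta)$ for $i\notin S$.

The lower slope in (b) is a normalization. Condition (c) holds for all symmetric payoffs $\pi(|S|,\theta)$, and for additive interactions on an undirected weighted graph. We call the game of [5],
$$\pi_i(S,\theta)=1+|S|-\theta,$$
the *linear game*.

**Assumption 2.** The fundamental $\theta$ has the improper uniform prior on $\mathbb R$. Agent $i$ observes the vector $y_i=\theta b_i+\Gamma_iZ$. Here $b_i\neq0$, the matrix $\Gamma_i$ is arbitrary, and $Z$ is a standard Gaussian vector in $\mathbb R^d$ independent of $\theta$.

**Remark.** This covers any finite number of rounds of linear message passing, with or without Gaussian link noise. A proper Gaussian prior corresponds to one more signal, observed by everyone, whose value is the prior mean. Uniqueness then means uniqueness for almost every prior mean.

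*Observations and policies.* Let $m_i=\theta+e_i$ be the minimum-variance linear unbiased estimator of $\theta$ from $y_i$. Let $P_i$ be the orthogonal projection onto $\mathcal H_i=\{\Gamma_i^{\top}\lambda:\lambda\cdot b_i=0\}$, and let $\mathcal G_i$ be the $\sigma$-field generated by $P_iZ$. Thus $\mathcal G_i$ records the discrepancies among agent $i$'s observations, and $e_i$ is independent of it.

Observing $y_i$ is equivalent to observing $(m_i,P_iZ)$. Given $y_i$, the vector $Z$ has its conditional law given $\mathcal G_i$, and $\theta=m_i-e_i$. In particular $m_i=\mathsf E[\theta\mid y_i]$.

A strategy is a measurable map from $y_i$ to the two actions. A *threshold profile* is a random vector $u$ with
$$u_i=e_i+\phi_i,\qquad \phi_i\in L^2(\mathcal G_i).$$
It prescribes the risky action when $m_i+\phi_i=\theta+u_i\le0$. For a given realization of the noise, agent $i$ therefore switches action at $\theta=-u_i$. We call the event $u_i=u_j$ a *tie*.

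*Equilibrium.* An equilibrium is a strategy profile, not necessarily of threshold form, in which each agent best responds at almost every observation. Profiles that agree almost everywhere are identified. For a threshold profile define
$$S_i^+(u)=\{j\ne i:u_j\le u_i\},\qquad S_i^-(u)=\{j:u_j<u_i\},$$
$$R_i^\pm(u)=\mathsf E\big[\pi_i(S_i^\pm(u),-u_i)\mid\mathcal G_i\big].\tag{1}$$
These are the expected payoffs of the risky action on the two sides of agent $i$'s threshold. The functional equation of [5] is the indifference condition $R_i^+=0$. Throughout, $\|\cdot\|$ denotes the $L^2$ norm of a random variable or vector, or the corresponding operator norm.

*The team problem.* For $u\in\mathbb R^n$ let $\mathcal A(u,\theta)=\{i:\theta+u_i\le0\}$ and
$$L(u)=\int_{\mathbb R}\big[\Pi(\mathcal A(0,\theta),\theta)-\Pi(\mathcal A(u,\theta),\theta)\big]\,d\theta .$$
The integrand has bounded support. Let $\nu$ be a standard Gaussian vector in $\mathbb R^n$ independent of $Z$, and put
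$$V(\kappa)=\min_{u}\ \mathsf E\,L(u+\kappa\nu),\tag{2}$$
where the minimum is over threshold profiles. The *team problem* is (2) with $\kappa=0$. The number $V(\kappa)$ is its value after each $y_i$ is replaced by $y_i+\kappa\nu_ib_i$.

For the linear game, let $\theta^*=(n+1)/2$ and $T_i=m_i+\phi_i+\theta^*$. Agent $i$ takes the risky action when $T_i\le\theta^*$. By Lemma 1 below, up to an additive constant,
$$L(u)=\frac12\sum_i(T_i-\theta)^2+\frac12\sum_{i<j}|T_i-T_j|.\tag{3}$$

## III. Main Results

Assumptions 1 and 2 are in force throughout.

### A. Equilibria as Team Decisions

**Theorem 1.** *The team problem is strongly convex and has a unique minimizer $u^*$. A threshold profile is an equilibrium if and only if no single agent can lower $\mathsf EL$ by changing her own $\phi_i$. In particular, $u^*$ is an equilibrium.*

Minimizing only the first sum in (3) gives the posterior means, which were ruled out in [5]. The second sum is the missing correction.

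### B. The Uniqueness Criterion

The function $V$ is even. It is also convex, being a partial minimum of a jointly convex function. Hence $V'(0^+)$ exists and is nonnegative.

For the linear game we use one more notion. A *balanced tie-breaking rule* is a family of functions $z_{ij}(Z)\in[0,1]$, $i\neq j$, with $z_{ij}+z_{ji}=1$, with $z_{ij}=1$ on $\{u_j^*<u_i^*\}$, and with
$$T_i^*-m_i+\sum_{j\ne i}\Big(\mathsf E[z_{ij}\mid\mathcal G_i]-\tfrac12\Big)=0\qquad\text{for all } i.\tag{4}$$
Here $T_i^*$ is the statistic associated with $u^*$. One may read $z_{ij}$ as the probability that $j$ moves before $i$.

**Theorem 2.** *The following statements are equivalent.*

*(i) The game has a unique equilibrium.*

*(ii) $V'(0^+)=0$.*

*(iii) The infimum of $\|R^+(v)\|+\|R^-(v)\|$ over threshold profiles $v$ is zero.*

*For the linear game, balanced tie-breaking rules exist, and these statements are also equivalent to:*

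*(iv) Every balanced tie-breaking rule takes only the values $0$ and $1$, almost surely.*

An equilibrium without ties has $R^+=R^-=0$, by Lemma 2 below. This gives a convenient test.

**Corollary 1.** *If ties have probability zero in some threshold equilibrium, then it is the only equilibrium.*

The implication (iii)$\Rightarrow$(i), and hence Corollary 1, does not use the potential.

### C. Noiseless Sharing on a Network

Let $x_k=\theta+\xi_k$, where the $\xi_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$. Fix an undirected graph on $[n]$ with maximum degree $\Delta\ge1$. Let $I_i$ consist of $i$ and her neighbors, and let $y_i=(x_k)_{k\in I_i}$. The graph determines only the information. Payoffs still depend on all agents.

**Theorem 3.** *Consider the linear game with this information structure, and suppose that $\sigma+n\ge50(\Delta+1)^5$. The equilibrium is unique if and only if there are no two agents $i\ne j$ with $I_i\subseteq I_j$.*

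For example, a sufficiently long cycle has a unique equilibrium for every $\sigma$. Deleting one of its edges produces multiple equilibria for every $\sigma$.

## IV. Proofs

We need two preliminary lemmas, both proved in the Appendix. Call a total order $\prec$ on $[n]$ *compatible* with $u\in\mathbb R^n$ if $u_j<u_i$ implies $j\prec i$. For such an order put $g_i^\prec(u)=\pi_i(\{j:j\prec i\},-u_i)$.

**Lemma 1.** *The function $L(u)-|u|^2/2$ is convex and has at most quadratic growth. The one-sided partial derivatives of $L$ are $\partial_i^\pm L(u)=\pi_i(S_i^\pm(u),-u_i)$. If $\prec$ is compatible with $u$, the directional derivatives of $L$ satisfy*
$$L'(u;x)\le g^\prec(u)\cdot x+w\sum_{j\prec i,\ u_j=u_i}(x_j-x_i)_+ .\tag{5}$$

Against a threshold profile $u$, the expected payoff of the risky action at $m_i=-t$ is
$$F_i(t;u)=\mathsf E\big[\pi_i(\{j\ne i:u_j\le e_i+t\},-e_i-t)\mid\mathcal G_i\big].$$
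This function of $t$ is right-continuous and increases at rate at least $1$. Its left limit is obtained by making the inequality strict. The best response is therefore the threshold strategy with $\phi_i$ equal to
$$B_i(u)=\min\{t:F_i(t;u)\ge0\}.$$
The next lemma is the standard monotone iteration [16], [17], adapted to our setting.

**Lemma 2.** *A threshold profile $u$ is an equilibrium if and only if $R_i^-(u)\le0\le R_i^+(u)$ for all $i$. There is a constant $M$ with $|B_i(u)|\le M-1$ for all $i$ and $u$, for which the following holds. The iteration $u^{t+1}=e+B(u^t)$ increases from $u^0=e-M\mathbf 1$ to an equilibrium $\underline u$. It decreases from $e+M\mathbf 1$ to an equilibrium $\overline u$. The actions in every equilibrium lie between those prescribed by $\overline u$ and $\underline u$.*

Thus the equilibrium is unique if and only if $\underline u=\overline u$.

### A. Proof of Theorem 1

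Threshold profiles form a closed affine subspace of $L^2$. By Lemma 1, the objective in (2) is continuous and strongly convex on it. It therefore has a unique minimizer for every $\kappa$.

Fix $u_j$ for $j\ne i$. By Lemma 1, the convex function $t\mapsto\mathsf E[L(e_i+t,u_{-i})\mid\mathcal G_i]$ has right derivative $F_i(t;u)$. Its unique minimizer is $B_i(u)$. Hence $\phi_i$ is optimal for the team, given the other components, exactly when it is a best response. ∎

### B. Proof of Theorem 2

The idea is to rank all types of all agents on one line. We then study the operator that lets each type count only the types ranked above it. We show that its powers decay faster than any exponential, uniformly over rankings. Ranking types by their distance from an approximate solution gives uniqueness. Ranking them by the time at which iterated best responses reach them gives the converse.

We use Nelson's hypercontractive inequality [18] in the following form. Let $X,X'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho<1$. Then
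$$\mathsf E|f(X)g(X')|\le\|f(X)\|_{L^{1+\rho}}\,\|g(X')\|_{L^{1+\rho}}.$$
If $f$ and $g$ are supported on events of probability at most $\beta$, Hölder's inequality gives
$$\mathsf E|f(X)g(X')|\le\beta^{(1-\rho)/(1+\rho)}\,\|f\|\,\|g\|.\tag{6}$$

**Lemma 3.** *Let $\psi_i$ be real $\mathcal G_i$-measurable random variables. Define an operator $K$ on $\bigoplus_iL^2(\mathcal G_i)$ by*
$$(Kf)_i=\sum_{j\ne i}\mathsf E\big[1_{\{\psi_i<\psi_j\}}f_j\mid\mathcal G_i\big].$$
*For every $\eta>0$ there is a finite constant $c_\eta$, depending on $\eta$ and $\mathcal H_1,\dots,\mathcal H_n$ but not on $\psi$, such that*
$$\sum_{N\ge0}\|(K/\eta)^N\|\le c_\eta .$$

The partition into thin layers used below is the classical device for compact Volterra operators [19]. Shared signals can make $K$ noncompact, so we also need an induction over groups of agents.

*Proof.* The entries $K_{ij}$ of $K$ are positive contractions. A *word* with $N$ steps is a sequence $\omega=(i_0,\dots,i_N)$ with distinct consecutive letters. Put $K_\omega=K_{i_0i_1}\cdots K_{i_{N-1}i_N}$. The norm $\|K^N\|$ is at most $n^{N+1}$ times the largest $\|K_\omega\|$ over such words. It therefore suffices to prove the following.

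*Claim.* For each $S\subseteq[n]$ and $\eta\in(0,1)$, there is a constant $A$, independent of $\psi$, such that $\|K_\omega\|\le A\eta^N$ for all words with letters in $S$.

We use induction on $|S|$. The case $|S|=1$ is trivial. Let $|S|\ge2$, and let $A'$ be a constant that works for $\eta^2$ and all proper subsets of $S$.

Cut $\omega$ from left to right into *blocks*, each a shortest subword containing every letter of $S$. Consecutive blocks share an endpoint. The final remainder misses a letter, so if it has $m$ steps its norm is at most $A'\eta^m$.

A block with $m$ steps misses a letter once its last step is removed. Its norm is therefore at most $A'\eta^{2(m-1)}$. Choose $\ell$ so that this is at most $\eta^m$ for all $m>\ell$. Call the blocks with $m\le\ell$ *short*.

Let $\mathcal H=\bigcap_{i\in S}\mathcal H_i$, and let $Y$ be the projection of $Z$ onto $\mathcal H$. Every agent in $S$ knows $Y$. Fix an integer $q\ge 2$, and consider the average over $i\in S$ of the conditional laws of $\psi_i$ given $Y$. Let $t_1(Y)\le\dots\le t_{q-1}(Y)$ be its lower quantiles of orders $1/q,\dots,(q-1)/q$.

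These points and the complementary open intervals divide $\mathbb R$ into fewer than $2q$ ordered *cells*. Given $Y$, each $\psi_i$ with $i\in S$ lies in any one open cell with probability at most $n/q$.

Consider a short block $\omega'=(j_0,\dots,j_m)$. Let $X_0$ be standard Gaussian on $\mathcal H_{j_0}$, and define
$$X_{k+1}=P_{j_{k+1}}\big(X_k+(I-P_{j_k})Z_k\big),$$
where the $Z_k$ are fresh independent copies of $Z$. Then
$$\langle f,K_{\omega'}g\rangle=\mathsf E\big[f(X_0)g(X_m)1_{\{\psi_{j_0}(X_0)<\dots<\psi_{j_m}(X_m)\}}\big].$$
The $\mathcal H$-component $Y$ is constant along this chain and is independent of the other components. The other components of $X_0$ and $X_m$ are standard Gaussian, and their cross-covariance is the restriction of $P_{j_m}\cdots P_{j_0}$ to $\mathcal H^\perp$.

A vector whose length is preserved by this product lies in every $\mathcal H_{j_k}$, and hence in $\mathcal H$. The restriction therefore has norm less than $1$. There are finitely many short blocks, so one bound $\rho<1$ serves for all of them.

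Write $K_{\omega'}=K^0+K^1$, according to whether $\psi_{j_m}(X_m)$ lies in the same cell as $\psi_{j_0}(X_0)$ or in a higher one. Positivity gives $\|K^1\|\le1$. One-point cells contribute nothing to $K^0$, because the ranks increase strictly. Apply (6) in each open cell, conditionally on $Y$, and sum by the Cauchy–Schwarz inequality. This gives
$$\|K^0\|\le(n/q)^{(1-\rho)/(1+\rho)}.$$
Choose $q$ so that the right side is at most $\eta^\ell$.

Expanding every short block writes $K_\omega$ as a sum of at most $2^N$ products. The cell never decreases along the word, so a product with more than $2q$ factors of type $K^1$ vanishes. Every other product has norm at most $A'\eta^{N-2q\ell}$. Hence
$$\|K_\omega\|\le A'\eta^{-2q\ell}(2\eta)^N .$$
Since $\eta$ was arbitrary, the claim follows. ∎

We write $U_\eta=\sum_{N\ge0}(K/\eta)^N$. It is a positive operator of norm at most $c_\eta$.

**(iii) implies (i).** Let $u$ be a threshold equilibrium and $v$ any threshold profile. The difference $\delta_i=v_i-u_i$ is $\mathcal G_i$-measurable. If $j\in S_i^+(u)\setminus S_i^+(v)$, then $\delta_j>\delta_i$. On $\{\delta_i>0\}$, Assumption 1(a),(b) therefore gives
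$$0\le R_i^+(u)\le R_i^+(v)-\delta_i+w\sum_{j\ne i}\mathsf P(\delta_j>\delta_i\mid\mathcal G_i).$$
Fix $s>0$, put $\chi_i=1_{\{\delta_i>s\}}$, and form $K$ with $\psi=\delta$. The last display implies
$$\chi\le s^{-1}|R^+(v)|+(w/s)K\chi$$
componentwise. Iterating and using Lemma 3 gives $\|\chi\|\le s^{-1}c_{s/w}\|R^+(v)\|$.

For the other direction take $\delta_i=u_i-v_i$. If $j\in S_i^-(v)\setminus S_i^-(u)$, then $\delta_j>\delta_i$. On $\{\delta_i>0\}$ we get
$$0\ge R_i^-(u)\ge R_i^-(v)+\delta_i-w\sum_{j\ne i}\mathsf P(\delta_j>\delta_i\mid\mathcal G_i),$$
and the same argument applies. Together,
$$\sum_i\mathsf P(|u_i-v_i|>s)\le s^{-2}c_{s/w}^2\big(\|R^+(v)\|^2+\|R^-(v)\|^2\big).\tag{7}$$
Under (iii), one sequence of profiles $v$ thus converges in probability to both $\underline u$ and $\overline u$. Hence $\underline u=\overline u$.

**(ii) implies (iii).** Let $0<\kappa\le1$, let $L_\kappa(u)=\mathsf E_\nu L(u+\kappa\nu)$, and let $v$ be the minimizer in (2). The function $L_\kappa$ is smooth and its gradient has linear growth, so
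$$\mathsf E[\partial_iL_\kappa(v)\mid\mathcal G_i]=0.\tag{8}$$
Fix a realization of $v$ and a subgradient $p$ of $L$ at $v$. Put
$$J(\nu)=L(v+\kappa\nu)-L(v)-\kappa\,p\cdot\nu .$$
At any point $u$, the $i$th coordinate of a subgradient is within $nw$ of $\pi_i(\emptyset,-u_i)$. Hence $0\le J(\nu)\le C\kappa(|\nu|+|\nu|^2)$, where $C$ depends only on $n$ and $w$.

Gaussian integration by parts gives $\nabla L_\kappa(v)-p=\kappa^{-1}\mathsf E_\nu[\nu J]$. By the Cauchy–Schwarz inequality,
$$|\nabla L_\kappa(v)-p|^2\le\kappa^{-2}\,\mathsf E_\nu[J]\;\mathsf E_\nu[|\nu|^2J]\le C'\,\frac{L_\kappa(v)-L(v)}{\kappa}.$$
Each $\partial_i^\pm L(v)$ is the $i$th coordinate of some subgradient. Using (1), (8) and $\mathsf EL(v)\ge V(0)$, we obtain
$$\|R_i^\pm(v)\|^2\le C'\,\frac{V(\kappa)-V(0)}{\kappa}.$$
Under (ii) the right side tends to zero with $\kappa$.

**(i) implies (ii).** By uniqueness and Theorem 1, the increasing iteration $u^t$ of Lemma 2 converges to $u^*$. Fix $\delta\in(0,1)$ and define
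$$t_i=\min\{t:u_i^t\ge u_i^*-\delta\},\qquad\psi_i=nt_i+i.$$
These variables are finite and $\mathcal G_i$-measurable, and $t_i\ge1$. Define a random order compatible with $u^*$ by
$$j\prec i\iff u_j^*<u_i^*,\ \text{ or }\ u_j^*=u_i^*\text{ and }\psi_j>\psi_i .$$

On $\{t_i=t\}$ we have $B_i(u^{t-1})\ge\phi_i^*-\delta$. The left limit of $F_i(\cdot\,;u^{t-1})$ at $\phi_i^*-\delta$ is therefore nonpositive:
$$\mathsf E\big[\pi_i(\{j\ne i:u_j^{t-1}<u_i^*-\delta\},\,-u_i^*+\delta)\mid\mathcal G_i\big]\le0 .$$
The set in this formula contains every $j$ with $u_j^*<u_i^*-\delta$. It also contains every $j\prec i$ with $u_j^*=u_i^*$, because such a $j$ has $t_j\ge t$. Assumption 1(a),(b) now gives
$$\mathsf E[g_i^\prec(u^*)\mid\mathcal G_i]\le r_i^\delta:=w\delta+w\sum_{j\neq i}\mathsf P(u_i^*-\delta\le u_j^*<u_i^*\mid\mathcal G_i).\tag{9}$$
By dominated convergence, $\|r^\delta\|\to0$ as $\delta\to0$.

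We next construct a perturbation of $u^*$ that separates tied agents in the order $\prec$. Fix $\eta>0$, form $K$ with the present $\psi$, and let $f=U_\eta\mathbf 1$. Then
$$f_i\ge1,\qquad Kf\le\eta f,\qquad\|f\|\le c_\eta\sqrt n .$$
Put $h_i=\log f_i$, so that $0\le h_i\le f_i$. The profile $u^*+\kappa h$ is admissible in (2). Letting $\kappa\downarrow0$ and using (5) and (9), we get
$$V'(0^+)\le\mathsf EL'(u^*;h+\nu)\le\langle r^\delta,h\rangle+w\sum_{i\ne j}\mathsf E\big[1_{\{\psi_i<\psi_j\}}(h_j-h_i+\nu_j-\nu_i)_+\big].$$
Now $x_+\le\exp(x-1)$ and $\mathsf E\exp(\nu_j-\nu_i-1)=1$. The last sum is therefore at most
$$\sum_{i\ne j}\mathsf E\big[1_{\{\psi_i<\psi_j\}}f_j/f_i\big]=\sum_i\mathsf E[(Kf)_i/f_i]\le n\eta .$$
We conclude that
$$V'(0^+)\le c_\eta\sqrt n\,\|r^\delta\|+wn\eta .$$
The ranking $\psi$ depends on $\delta$, but $c_\eta$ does not. Letting $\delta\to0$ and then $\eta\to0$ proves (ii).

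**The linear game: (ii) implies (iv).** Let $z$ be a balanced rule, and put
$$\tilde z_{ij}=z_{ij}+\min(z_{ij},z_{ji})\operatorname{sgn}(\nu_i-\nu_j)\in[0,1].$$
Apply $\frac12|x|\ge(\tilde z_{ij}-\frac12)x$ in (3). For every threshold profile, with the additive constant omitted,
$$\mathsf EL(u+\kappa\nu)\ge\mathsf E\Big[\frac12\sum_i(T_i-\theta)^2+\sum_{i<j}\big(z_{ij}-\tfrac12\big)(T_i-T_j)\Big]+\frac{2\kappa}{\sqrt\pi}\sum_{i<j}\mathsf E\min(z_{ij},z_{ji}).$$
The first expectation on the right is a convex quadratic functional. By (4) it is minimized at $u^*$, where it equals $V(0)$. Hence
$$V'(0^+)\ge\frac2{\sqrt\pi}\sum_{i<j}\mathsf E\min(z_{ij},z_{ji}),$$
and (ii) implies (iv).

**The linear game: balanced rules exist, and (iv) implies (iii).** Let $v^\kappa$ be the minimizer in (2). Let $\Phi$ be the standard normal distribution function, and put
$$z_{ij}^\kappa=\Phi\Big(\frac{v_i^\kappa-v_j^\kappa}{\sqrt2\,\kappa}\Big).$$
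Equation (8) is (4) for the pair $(v^\kappa,z^\kappa)$. Strong convexity and Jensen's inequality give
$$\tfrac12\|v^\kappa-u^*\|^2\le\mathsf EL(v^\kappa)-V(0)\le V(\kappa)-V(0)\to0 .$$
Along a subsequence, $z^\kappa$ has a weak limit $z$ in $L^2$, and this limit is a balanced rule.

Under (iv), $z$ takes values in $\{0,1\}$. Then
$$\mathsf E|z^\kappa_{ij}-z_{ij}|=\mathsf E\big[z_{ij}^\kappa(1-z_{ij})+(1-z_{ij}^\kappa)z_{ij}\big]\to0 .$$
Finally, (8) gives $|R_i^\pm(v^\kappa)|\le\sum_{j\ne i}\mathsf E[\min(z_{ij}^\kappa,1-z_{ij}^\kappa)\mid\mathcal G_i]$. The right side tends to zero in $L^2$, which proves (iii). ∎

### C. Proof of Theorem 3

We first show that each $T_i^*$ is close to the sample mean $m_i$. Without nesting, it is then strictly increasing in every observed signal, which rules out ties. With nesting, we find a balanced rule that randomizes.

Put
$$D=\Delta+1,\qquad Q=\sigma+\tfrac15(n-2D^2)_+,\qquad\varepsilon=D^2/Q .$$
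The hypothesis gives $Q\ge9D^5$, so $\varepsilon\le1/(9D^3)$. Write $T_i=m_i+a_i$, where $a_i(y_i)$ is unchanged when a constant is added to all coordinates. By Lemma 2, the functions $a_i^*$ are bounded and satisfy
$$a_i^*+\sum_{j\ne i}\big(\mathsf P(T_j^*<T_i^*\mid y_i)-\tfrac12\big)\le0\le a_i^*+\sum_{j\ne i}\big(\mathsf P(T_j^*\le T_i^*\mid y_i)-\tfrac12\big).\tag{10}$$

Call $j$ *far* from $i$ if $I_i\cap I_j=\emptyset$. At most $D^2$ agents, including $i$, are not far from $i$. For far $j$ and any threshold profile,
$$\mathsf P(T_j\le m_i+t\mid y_i)=\mathsf E\,\Phi\big((t-a_j)/s_{ij}\big),\tag{11}$$
where $s_{ij}^2=\sigma^2(|I_i|^{-1}+|I_j|^{-1})$ lies in $[2\sigma^2/D,\,2\sigma^2]$.

**Step 1: the corrections are small.** Let $\overline a$ be the largest essential supremum of the $a_i^*$, and $\underline a$ the smallest essential infimum. Summing (4) over $i$ and taking expectations gives $\sum_i\mathsf Ea_i^*=0$. Hence $\underline a\le0\le\overline a$.

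Let $G(x)=\Phi(x/(\sqrt2\sigma))-\frac12$. Apply (10) and (11) at observations where $a_i^*$ approaches $\overline a$, and at observations where $a^*_{i'}$ approaches $\underline a$. This gives
$$\overline a+\sum_{j\text{ far from }i}\mathsf EG(\overline a-a_j^*)\le\frac{D^2}2,\qquad-\underline a+\sum_{j\text{ far from }i'}\mathsf EG(a_j^*-\underline a)\le\frac{D^2}2 .$$
On $[0,\infty)$ the function $G$ is concave and subadditive, and $G(r\sigma)\ge\min(r,1)/5$. At least $n-2D^2$ agents are far from both $i$ and $i'$. Adding the two inequalities, with $r\sigma=\overline a-\underline a$, gives $Q\min(r,1)\le D^2$. Thus $r\le\varepsilon$. We choose versions of the $a_i^*$ such that, everywhere,
$$|a_i^*|\le\varepsilon\sigma,\qquad|a_i^*-a_j^*|\le\varepsilon\sigma .\tag{12}$$

**Step 2: no nested pair implies uniqueness.** Let $\mathcal F$ be the set of profiles $a$ such that $\|a-a^*\|_\infty\le\varepsilon\sigma$ and each $a_i$ is $1/(2D)$-Lipschitz in each coordinate. This set contains $0$ and is closed under uniform limits.

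For $a\in\mathcal F$, each $T_j$ increases in each coordinate at rate at least $1/(2D)$. If $j\ne i$, agent $j$ sees a signal that $i$ does not. Conditioning also on $\theta$ and on all other signals shows that $T_j$ has a conditional density at most $D/\sigma$ given $y_i$. In particular, profiles in $\mathcal F$ have no ties. By Corollary 1, it suffices to show that $a^*\in\mathcal F$.

The best response $\tilde a_i(y)$ to $a\in\mathcal F$ is the zero in $t$ of
$$H_i(y,t)=t+\sum_{j\ne i}\big(\mathsf P(T_j\le m_i+t\mid y_i=y)-\tfrac12\big).$$
Its slope in $t$ lies between $1$ and $1+\Lambda$, where $\Lambda=nD/\sigma$. Let $\delta=\|a-a^*\|_\infty$. By (10), $H_i(y,a_i^*+\delta)\ge\delta$ and $H_i(y,a_i^*-\delta)\le-\delta$ for almost every $y$. We obtain a contraction estimate of the kind used in [20]:
$$\|\tilde a-a^*\|_\infty\le\frac{\Lambda}{1+\Lambda}\|a-a^*\|_\infty .\tag{13}$$

Now raise one coordinate of $y$ by $s>0$. The conditional law of $y_j$ is translated by a vector with entries in $[0,s]$. The statistic $T_j$ is monotone and commutes with adding constants, so it rises by an amount in $[0,s]$. So does $m_i$. The far terms (11) do not change, and each other term changes by at most $sD/\sigma$. Hence $H_i$ changes by at most $D^3s/\sigma$. In particular $\tilde a_i$ is continuous, and (12) and (13) give $|\tilde a_i|\le2\varepsilon\sigma$ everywhere.

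For $|t|\le2\varepsilon\sigma$, the argument of $\Phi$ in (11) has absolute value at most $4\varepsilon\sqrt{D/2}<0.1$. Each far term then has slope at least $1/(5\sigma)$, so $H_i$ has slope at least $Q/\sigma$ on this interval. It follows that $\tilde a_i$ is Lipschitz in each coordinate with constant $D^3/Q\le1/(2D)$.

Best responses therefore preserve $\mathcal F$. By (13), their iterates from $0$ converge to $a^*$. Hence $a^*$ has a version in $\mathcal F$.

**Step 3: a nested pair implies multiplicity.** We show that condition (iv) of Theorem 2 fails.

Suppose first that $I_i=I_j$ for some $i\neq j$. Interchanging these two agents preserves the team problem, so $u_i^*=u_j^*$. Averaging a balanced rule with its image under the interchange gives a balanced rule with $z_{ij}=\frac12$.

We may now assume that all neighborhoods are distinct and that $I_i\subsetneq I_j$. Put $I'=I_j\setminus I_i$. Divide the agents $k\ne i,j$ into three classes:

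- those far from $j$;
- *inner* agents, for whom $I_k\subsetneq I_j$;
- the remaining *overlapping* agents, each of whom sees a signal that $j$ does not.

For inner $k$, the linear form $m_k-m_i$ on $\mathbb R^{I_j}$ is not a multiple of $m_j-m_i$. Otherwise the coefficients of $m_k$ would be constant on $I_i$ and on $I'$, which forces $I_k\in\{I_i,I',I_j\}$. The first and last cases are excluded by distinctness. The middle case is excluded because $j\in I_k\cap I_i$.

Choose a point of the hyperplane $\{m_j=m_i\}$ at which none of these forms vanishes, and multiply it by a large constant. Consider the segments
$$\{y+s\mathbf 1_{I'}:|s|\le D(n+\sigma)\},$$
where $y$ ranges over a small ball around the resulting point. On all these segments, $|m_k-m_i|>\varepsilon\sigma$ for every inner $k$. Along each segment, $m_j-m_i$ passes from below $-(n+\varepsilon\sigma)$ to above $n+\varepsilon\sigma$.

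Define
$$\Psi^-(y_j)=T_i^*-m_j+\sum_{k\ne i,j}\big(\mathsf P(T_k^*<T_i^*\mid y_j)-\tfrac12\big),$$
and define $\Psi^+$ in the same way with $\le$ in place of $<$. Let $\Psi$ be obtained from $\Psi^-$ by using $\mathsf P(m_k<m_i\mid y_j)$ for each overlapping $k$. By (12), each such replacement, in either $\Psi^-$ or $\Psi^+$, makes an error of at most
$$\mathsf P(|m_k-m_i|\le\varepsilon\sigma\mid y_j)\le\varepsilon D .$$
Thus $|\Psi^\pm-\Psi|\le\varepsilon D^3<\frac18$ on the segments.

Along a segment $T_i^*$ is constant. The inner terms of $\Psi$ are constant by (12), the far terms are continuous by (11), and the overlapping terms are continuous. Moreover, $\Psi$ passes from above $1$ to below $-1$. By Fubini's theorem, $|\Psi|<\frac18$ on a set of observations $y_j$ of positive measure. On this set $|\Psi^\pm|<\frac14$.

Consider equation (4) for agent $j$ on this set. If $T_j^*>T_i^*$, its left side is at least $\Psi^++\frac12>0$. If $T_j^*<T_i^*$, its left side is at most $\Psi^--\frac12<0$. Hence $T_j^*=T_i^*$ almost everywhere on the set, and (4) gives
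$$\mathsf E[z_{ji}\mid\mathcal G_j]-\tfrac12\in[-\Psi^+,-\Psi^-]\subset\big[-\tfrac14,\tfrac14\big].$$

Finally, $\mathcal G_i\subseteq\mathcal G_j$, and $u_i^*-u_j^*$ is $\mathcal G_j$-measurable. Replacing $z_{ji}$ and $z_{ij}$ by their conditional expectations given $\mathcal G_j$ therefore yields another balanced rule. In that rule $z_{ji}\in[\frac14,\frac34]$ with positive probability, so (iv) fails. ∎

## V. Examples

All examples use the linear game and the signals $x_k$ of Section III-C.

**Identical information.** Suppose that $n=2$ and both agents observe only $x_1$. From (3),
$$V(\kappa)=V(0)+\kappa^2+|\kappa|/\sqrt\pi .$$
The kink reflects the fact that every common threshold in $[1,2]$ is an equilibrium.

**No common signal.** Suppose that no linear unbiased estimator of $\theta$ is available to two agents. Then $e_i-e_j$ is a nondegenerate Gaussian given $\mathcal G_i$ and $\mathcal G_j$. No threshold profile has ties, so $u^*$ is the only equilibrium. This is the simplest case of the criterion. It includes the model of [5] for all positive signal and link variances, since every message there carries its own independent noise.

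**Every pair shares a signal.** Let $n=3$, and let agent $i$ observe the two signals other than $x_i$ (compare [4]). Take $T_i=m_i$. For agent 1, the events $T_2<T_1$ and $T_3<T_1$ are $x_1<x_2$ and $x_1<x_3$. The conditional law of $x_1$ is symmetric about $(x_2+x_3)/2$, so their conditional probabilities sum to $1$. The same holds for the other agents. Thus $R^\pm=0$, and the equilibrium is unique for every $\sigma>0$.

**One agent knows everything.** Let three agents observe $x_1$, $x_2$ and $(x_1,x_2)$, respectively, and again take $T_i=m_i$. Agent 3 knows that $T_3$ lies strictly between $T_1$ and $T_2$, almost surely. Each of the other two agents assigns probability $\frac12$ to each opponent having a lower statistic. Again $R^\pm=0$, so the equilibrium is unique for every $\sigma>0$.

In this last example agent 3 knows both opponents' actions exactly, so her expected payoff is discontinuous in her observation. The example also shows that Theorem 3 does not extend from graph neighborhoods to arbitrary families of information sets: nesting alone need not cause multiplicity.

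## VI. Conclusion

Under Assumptions 1 and 2, one convex team problem provides an equilibrium of a global game with any pattern of information sharing. The equilibrium is unique exactly when the value of that problem has no kink under added private noise. For the linear game on a graph with $\sigma+n\ge50(\Delta+1)^5$, this happens exactly when no two closed neighborhoods are nested.

Two questions remain open. Condition (iii) of Theorem 2 is sufficient for uniqueness without a potential, but we do not know whether it is then necessary. For dense graphs with small noise, Theorem 2 still applies, but we have no combinatorial description of its outcome.

## Appendix

*Proof of Lemma 1.* Let $\mathbf 1_i$ be the $i$th unit vector. Assumption 1(c) gives
$$L(u+s\mathbf 1_i)-L(u)=\int_{u_i}^{u_i+s}\pi_i(\{j\ne i:u_j\le t\},-t)\,dt .$$
This proves continuity, quadratic growth and the formula for $\partial_i^\pm L$. It also shows that, on the closed cone of vectors compatible with $\prec$,
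$$L(u)=\sum_i\int_0^{u_i}\pi_i(\{j:j\prec i\},-t)\,dt .$$
The right side has gradient $g^\prec$. By Assumption 1(b), it remains convex after $|u|^2/2$ is subtracted.

Suppose that $j$ immediately precedes $i$ and that $u_i=u_j=-\theta$. Let $S$ be the set of agents preceding both. Interchanging $i$ and $j$ changes $g^\prec\cdot x$ by $c(x_j-x_i)$, where
$$c=\pi_i(S\cup\{j\},\theta)-\pi_i(S,\theta)=\pi_j(S\cup\{i\},\theta)-\pi_j(S,\theta)\in[0,w].$$
The two expressions agree because the game has a potential.

When a line with direction $x$ passes from $u_j<u_i$ to $u_i<u_j$, we have $x_j>x_i$. The jump in the derivative of $L$ along the line is therefore nonnegative. Thus $L(u)-|u|^2/2$ is convex on every line that crosses the hyperplanes $u_i=u_j$ one at a time. Such lines are dense, and convexity follows by continuity.

Finally, $L'(u;x)=g^{\prec'}\cdot x$, where $\prec'$ sorts the agents first by $u$, then by $x$, and then by $\prec$. One passes from $\prec$ to $\prec'$ by adjacent interchanges, one for each pair with $j\prec i$, $u_j=u_i$ and $x_j>x_i$. This proves (5). ∎

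*Proof of Lemma 2.* A threshold profile is an equilibrium exactly when $\phi_i=B_i(u)$ for all $i$. The value and the left limit of $F_i(\cdot\,;u)$ at $\phi_i$ are $R_i^+(u)$ and $R_i^-(u)$. This proves the first assertion.

Against arbitrary strategies, the expected payoff of the risky action at $m_i=-t$ is within $nw$ of $\mathsf E\,\pi_i(\emptyset,-e_i-t)$. This deterministic function tends to $\pm\infty$ as $t\to\pm\infty$. Choose $M$ so that the safe action is strictly dominant for $m_i\ge M-1$ and the risky action is strictly dominant for $m_i\le1-M$. Then $|B_i|\le M-1$.

By Assumption 1(a), the map $B$ is increasing. The two iterations are therefore monotone, and they converge. Let $u$ be either limit. For each realization of $Z$ and all large $t$,
$$S_i^-(u)\subseteq\{j\ne i:u_j^t<u_i^{t+1}\}\subseteq\{j\ne i:u_j^t\le u_i^{t+1}\}\subseteq S_i^+(u).$$
At $B_i(u^t)$, the function $F_i(\cdot\,;u^t)$ is nonnegative and its left limit is nonpositive. The integrands are dominated by a constant multiple of $1+|e_i|$. Fatou's lemma gives $R_i^-(u)\le0\le R_i^+(u)$, so $u$ is an equilibrium.

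The actions in any equilibrium lie between those of the two initial profiles, by the choice of $M$. If they lie between the two $t$th iterates, Assumption 1(a) places them between the next two. Induction and passage to the limit complete the proof. ∎
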